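\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm,algpseudocode,hyperref}

\newcommand{\de}{^{\dagger}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{remark}{Remark}

\title{\textbf{Primal--dual methods for Morozov regularization without early stopping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the Condat--V\~u algorithm for linear inverse problems with noise level $\delta$. Under a source condition, Mirciu, Benning and Resmerita bounded the Bregman error of the $n$-th ergodic average by $O(1/n+\delta+\delta^2n)$, which calls for early stopping. We show that for Morozov regularization neither early stopping nor averaging is needed. The primal error of the averages is $O(1/n+\delta)$. For coercive problems, the error of the current iterate is $O(n^{-1/2}+\delta)$ for all $n$, although the noisy problem may have no saddle point and the dual iterates may diverge. Corresponding estimates hold without the source condition. For a class of regularizers containing all seminorms, and under a nondegeneracy condition, the bound improves to $O(n^{-1/2}e^{-c(n\delta)^{2/3}}+\delta)$. The current iterate then reaches the accuracy $O(\delta)$ after $O(\delta^{-1}\ln^{3/2}(1/\delta))$ steps and keeps it. An explicit example shows that this number of steps is sharp. The growing noise term is also removed from the estimates for the accelerated method and for the Banach space algorithm.
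\end{abstract}

\section{Introduction}
Many reconstruction tasks ask for an element $u\de$ of a Hilbert space $X$, given a perturbed measurement $f^\delta$ in a Hilbert space $Y$ such that
\begin{equation}\label{model}
Ku\de=f,\qquad \|f-f^\delta\|\le\delta,
\end{equation}
where $K:X\to Y$ is linear and bounded. When $K$ has no bounded inverse, prior information is supplied by a convex regularizer $J$. Morozov regularization, also called the residual method, solves
\begin{equation}\label{morozov}
\inf_{u\in X}J(u)\quad\text{such that}\quad\|Ku-f^\delta\|\le r,
\end{equation}
with $r=\delta$ or with a larger radius. Its stability and convergence rates are well understood \cite{GHS}. In particular, the Bregman error is $O(r)$ under the classical source condition.

In practice, \eqref{morozov} is solved iteratively, often by the primal-dual hybrid gradient (PDHG) method \cite{CP11} or by its extension due to Condat and V\~u \cite{Condat,Vu}. One therefore needs error estimates for the iterates, with constants independent of the noise. For the equality constraint $r=0$, such estimates were obtained by Molinari, Massias, Rosasco and Villa \cite{MMRV}. Mirciu, Benning and Resmerita \cite{MBR} extended them to a class of data fidelities that includes $r=\delta$. Their Theorem 3.1 gives, under the source condition,
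\begin{equation}\label{old}
D_J(\bar u^n,u\de)=O\Big(\frac1n+\delta+\delta^2n\Big)
\end{equation}
for the ergodic averages $\bar u^n$, together with the same bound for a dual Bregman distance. Their estimates for accelerated PDHG and for Banach spaces contain the growing terms $\delta^2n^2$ and $\delta^pn^{p-1}$. As noted in \cite{MBR}, the exact solution of \eqref{morozov} is already regularized. Yet \eqref{old} certifies the rate $O(\delta)$ only for $n\sim1/\delta$, and it does not apply to the current iterate $u^n$.

Optimization theory does not close this gap. The non-ergodic rates for primal-dual splitting \cite{Davis} depend on the distance to a saddle point. For $r=\delta$, problem \eqref{morozov} need not have one, since the constraint ball may be tangent to the range of $K$.

\subsection{Contributions}
We describe the results for $r=\delta$ and under the source condition. The algorithms and step sizes are those of \cite{MBR}.

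Firstly, we prove an ergodic estimate for general fidelities which contains \cite[Theorem 3.1]{MBR} as a special case. For Morozov regularization it gives
\[
D_J(\bar u^n,u\de)\le \frac Cn+2\|v\de\|\,\delta\qquad\text{for all }n\ge1,
\]
where $v\de$ is the source element. Analogous bounds hold for accelerated PDHG and in Banach spaces. These are short consequences of the energy inequalities of \cite{CP11,CP16}, once the sign of one term is used.

Secondly, and this is the main part of the paper, we estimate the current iterate of coercive problems. With $D^s_J$ the symmetric Bregman distance, Theorem \ref{th:last} gives, for small $\delta$,
\[
D_J^s(u^n,u\de)+\|Ku^n-f\|\le C\big(n^{-1/2}+\delta\big)\qquad\text{for all }n\ge1.
\]
Its general form needs no source condition and yields the rate of the residual method under any concave variational source condition. Theorem \ref{th:fast} improves the right-hand side to
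\[
C\big(n^{-1/2}e^{-c(n\delta)^{2/3}}+\delta\big)
\]
if $J$ is smooth along rays and $\ip{v\de}{f}\ne0$. This covers the $\ell^1$ norm, the nuclear norm and total variation whenever $J(u\de)>0$.

Finally, we show that the term $n^{-1/2}$ in the first bound and the exponent $2/3$ in the second are sharp. We also determine the exact growth in $n$ of the dual Bregman distance considered in \cite{MBR}.

The closest works are \cite{MBR} and \cite{MMRV}. Malitsky \cite{Malitsky} analyzes PDHG for linear equality constraints without assuming strong duality. Tran-Dinh and Zhu \cite{TZ} obtain faster non-ergodic rates by modifying the algorithm. Our proofs use the curvature of the constraint ball. Curvature has been exploited by Lin and Deng \cite{LD}, who design accelerated methods for strongly convex constraint functions, and by Sheriff, Redel and Mohajerin Esfahani \cite{SRM}, who reformulate a finite-dimensional version of \eqref{morozov}. These four papers concern a fixed optimization problem. We are not aware of earlier estimates for the current Condat--V\~u iterate that are uniform in both $n$ and $\delta$.

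\subsection{Outline}
Section \ref{s:prelim} collects notation and assumptions. Section \ref{s:CV} contains the estimates for the Condat--V\~u algorithm, and Section \ref{s:acc} treats accelerated PDHG. The lower bounds are proved in Section \ref{s:sharp}. Section \ref{s:Banach} deals with Banach spaces. An auxiliary result on sequences is proved in Appendix \ref{app}.

\section{Preliminaries}\label{s:prelim}
We write $J=R+G$ and assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $X,Y$ are real Hilbert spaces, $K$ is linear and bounded, and $u\de\in\dom R$ satisfies \eqref{model}.
\item\label{A2} The function $R:X\to\R\cup\{+\infty\}$ and the data fidelity $H:Y\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The function $G:X\to\R$ is convex with $L$-Lipschitz derivative $G'$.
\item\label{A3} The step sizes $\tau,\sigma>0$ satisfy $\tau(\sigma\|K\|^2+L)<1$.
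\end{enumerate}
The \emph{Morozov setting} means that $H$ is the indicator function of $\{z:\|z-f^\delta\|\le r\}$, with $r\ge\delta$ and $r>0$. Then $H^*(v)=\ip{f^\delta}{v}+r\|v\|$. Every $z\in\partial H^*(v)$ has the form $z=f^\delta+r\omega$, with $\|\omega\|\le1$ and $v=\|v\|\omega$. Hence
\begin{equation}\label{ball}
\|z-f\|\le r+\delta,\qquad
\ip{z-f}{v}=\frac{\|v\|}{2r}\Big(\|z-f\|^2+r^2-\|f-f^\delta\|^2\Big)\ge0 .
\end{equation}

The next three conditions are imposed only where stated.
\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{SC} (Source condition) $\xi\de:=-K^*v\de\in\partial J(u\de)$ for some $v\de\in Y$.
\item\label{CO} (Coercivity) There is $U>0$ such that $\|u-u\de\|\le U$ whenever $J(u)\le J(u\de)+1$ and $\|Ku-f\|\le1$.
\item\label{VS} The number $\varrho\ge1$ satisfies $J(u\de)-J(u)\le\varrho\,(r+\|Ku-f\|)$ for all $u\in X$.
\end{enumerate}
Under \ref{SC} we put $w\de=(u\de,v\de)$ and $D_J(u,u\de)=J(u)-J(u\de)-\ip{\xi\de}{u-u\de}$. By convexity along the segment from $u\de$ to $u$, condition \ref{CO} implies
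\begin{equation}\label{coer}
\|u-u\de\|\le U\big(1+(J(u)-J(u\de))_++\|Ku-f\|\big)\qquad\text{for all }u\in\dom J.
\end{equation}

\begin{remark}\label{r:vsc}
Condition \ref{SC} gives \ref{VS} with $\varrho=\max\{1,\|v\de\|\}$. More generally, consider a variational source condition (see \cite{HKPS,Flemming})
\begin{equation}\label{vsc}
\mathcal D(u)\le J(u)-J(u\de)+\Phi(\|Ku-f\|)\qquad\text{for all }u\in X,
\end{equation}
where $\mathcal D\ge0$ is an error measure and $\Phi$ is concave, continuous and non-decreasing with $\Phi(0)=0$. For $\varrho=\max\{1,\Phi(r)/r\}$ one has $\Phi(t)\le\varrho(r+t)$. Thus \ref{VS} holds, and $\varrho r\to0$ as $r\to0$. Under \ref{CO}, every $J$-minimizing solution $u\de$ of $Ku=f$ satisfies \eqref{vsc} with $\mathcal D=0$ and $\Phi(t)=J(u\de)-\min\{J(u):\|Ku-f\|\le t\}$. Here continuity at $0$ follows from weak compactness. So \ref{VS} only measures the smoothness of $u\de$.
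\end{remark}

For $w=(u,v)\in X\times Y$, define as in \cite{HY,CP16,MBR}
\[
\|w\|_M^2=\frac{\|u\|^2}{\tau}+\frac{\|v\|^2}{\sigma}-2\ip{Ku}{v},\qquad B(w)=\frac12\|w\|_M^2-G(u).
\]
By \ref{A3}, $\|\cdot\|_M$ is an equivalent Hilbert norm, and $L\|u\|^2\le\theta\|w\|_M^2$ with $\theta=\tau L/(1-\tau\sigma\|K\|^2)<1$. The Bregman distance of $B$ therefore satisfies
\begin{equation}\label{DB}
\frac{1-\theta}2\|w-\tilde w\|_M^2\le D_B(w,\tilde w)\le\frac12\|w-\tilde w\|_M^2 .
\end{equation}
We fix any $\nu>0$ such that $D_B(w,\tilde w)\ge\frac\nu2\|v-\tilde v\|^2$ for all $w,\tilde w$. For any sequence we write $\Delta x^k=x^k-x^{k-1}$.

We will need the following fact, proved in Appendix \ref{app}.

\begin{prop}\label{p:seq}
Let $\alpha,\beta\ge0$ and $x_1\ge\dots\ge x_N\ge0$. If $\sum_{k=i}^Nx_k^2\le\alpha+\beta x_i$ for $i=1,\dots,N$, then $x_N^2\le12(\alpha/N+\beta^2/N^2)$.
\end{prop}

\section{The Condat--V\~u algorithm without early stopping in Hilbert spaces}\label{s:CV}
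Throughout this section \ref{A1}--\ref{A3} hold, and $w^k=(u^k,v^k)$ is generated as follows.

\begin{algorithm}[H]
\caption{The Condat--V\~u algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w^0=(u^0,v^0)$, step sizes $\tau,\sigma$
\For{$k=1,2,\dots$}
\State $u^{k}\gets\prox_{\tau R}\big(u^{k-1}-\tau(K^*v^{k-1}+G'(u^{k-1}))\big)$
\State $v^{k}\gets\prox_{\sigma H^*}\big(v^{k-1}+\sigma K(2u^{k}-u^{k-1})\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

For $k\ge1$, the proximal steps provide $\xi^k\in\partial R(u^k)+G'(u^k)=\partial J(u^k)$ and $z^k\in\partial H^*(v^k)$ such that
\begin{equation}\label{opt}
\begin{aligned}
g^k&:=\xi^k+K^*v^k=-\tfrac1\tau\Delta u^k+K^*\Delta v^k+G'(u^k)-G'(u^{k-1}),\\
e^k&:=Ku^k-z^k=\tfrac1\sigma\Delta v^k-K\Delta u^k .
\end{aligned}
\end{equation}
Equivalently, $(g^k,-e^k)=\nabla B(w^{k-1})-\nabla B(w^k)$. Let $v\in Y$ be arbitrary and $w=(u\de,v)$. Pairing with $w^k-w$ and using the three-point identity for $B$ gives
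\begin{equation}\label{basic}
\ip{\xi^k+K^*v}{u^k-u\de}+\ip{z^k-f}{v^k-v}\le D_B(w,w^{k-1})-D_B(w,w^k).
\end{equation}

\subsection{Error estimates for the ergodic averages}
Let $\bar u^n=\frac1n\sum_{k=1}^nu^k$ and $\bar v^n=\frac1n\sum_{k=1}^nv^k$, and let $F(z,v)=H(z)+H^*(v)-\ip zv\ge0$. The proof below follows \cite{MBR}, where the dual bound is taken from \cite{SRB}. The difference is that the comparison point $z$ is free.

\begin{theo}\label{th:erg}
Assume \ref{SC}. Let $z\in\dom H$ and $\varepsilon=F(z,v\de)$. Let $\eta\ge0$ satisfy $\ip{z-f}{v\de-v^k}\le\eta\|v\de-v^k\|$ for all $k\geq 1$, for instance $\eta=\|z-f\|$. Then, with $b_0=D_B(w\de,w^0)$, for all $n\ge1$,
\begin{equation}\label{erg}
D_J(\bar u^n,u\de)+F(z,\bar v^n)\le\frac{b_0}n+\varepsilon+\frac{\eta^2(n+1)}\nu+\eta\sqrt{\frac{2(b_0+n\varepsilon)}\nu}.
\end{equation}
In particular, in the Morozov setting,
\begin{equation}\label{ergM}
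D_J(\bar u^n,u\de)\le\frac{b_0}n+(r+\delta)\|v\de\|\qquad\text{for all }n\ge1.
\end{equation}
\end{theo}
\begin{proof}
Since $z^k\in\partial H^*(v^k)$, one has $\ip{z^k-z}{v^k-v\de}\ge F(z,v^k)-\varepsilon$. Summing \eqref{basic} with $v=v\de$ gives, for $m\le n$,
\begin{equation}\label{sum}
\sum_{k=1}^m\big(D_J(u^k,u\de)+F(z,v^k)\big)+\frac\nu2\|v^m-v\de\|^2\le b_0+n\varepsilon+\eta\sum_{k=1}^m\|v^k-v\de\|.
\end{equation}
Thus $x_m=\max_{1\le k\le m}\|v^k-v\de\|$ satisfies $\frac\nu2x_m^2\le b_0+n\varepsilon+\eta mx_m$, whence $x_m\le2\eta m/\nu+\sqrt{2(b_0+n\varepsilon)/\nu}$. Insert this in \eqref{sum} with $m=n$ and use convexity to obtain \eqref{erg}. In the Morozov setting take $z=f$ and $\eta=0$. Then $\varepsilon=\ip{f^\delta-f}{v\de}+r\|v\de\|\le(r+\delta)\|v\de\|$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{MBR} is the case $z\in\partial H^*(v\de)$ and $\eta=C\delta$, in which $\varepsilon=0$ and $F(z,\cdot)=D_{H^*}(\cdot,v\de)$. For a ball of radius $r<\delta$, one can take for $z$ the projection of $f$ onto the ball. Then \eqref{erg} holds with $\eta=\delta-r$ and $\varepsilon\le2r\|v\de\|$, so the growing terms come only from the amount by which $r$ underestimates the noise.
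\end{remark}

\subsection{Error estimates for the current iterates}\label{ss:last}
We work in the Morozov setting and assume \ref{CO}, \ref{VS} and $\varrho r\le1$. The source condition is not assumed. In this subsection, $C$ and $c$ are positive constants that may change from line to line. All constants depend only on $\tau,\sigma$, on upper bounds for $\|K\|$ and $L$ that satisfy \ref{A3}, and on upper bounds for $U$, $\|u^0-u\de\|$ and $\|v^0\|$.

Put $s_k=\|\Delta w^k\|_M$ and $\lambda_k=\|v^k\|$, and write $z^k=f^\delta+r\omega^k$, so that $v^k=\lambda_k\omega^k$. From \eqref{opt}, \eqref{ball} and \ref{VS} one obtains, for $k\ge1$,
\begin{gather}
\|g^k\|+\|e^k\|+|\Delta\lambda_k|\le Cs_k,\qquad\|Ku^k-f\|\le Cs_k+2r,\label{res}\\
\ip{\xi^k}{u^k-u\de}+\ip{v^k}{e^k}=\ip{g^k}{u^k-u\de}-\ip{v^k}{z^k-f}\le Cs_k\|u^k-u\de\|,\label{up}\\
\ip{\xi^k}{u^k-u\de}\ge J(u^k)-J(u\de)\ge-C\varrho(r+s_k).\label{low}
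\end{gather}
The error is thus governed by the product $s_k(\|u^k-u\de\|+\lambda_k)$. The second factor may tend to infinity, and we have to show that $s_k$ compensates for this.

For $k\ge2$ define the non-negative numbers
\[
p_k=\ip{\Delta\xi^k}{\Delta u^k},\qquad q_k=\ip{\Delta z^k}{\Delta v^k},\qquad Q_k=p_k+q_k+\|\Delta g^k\|^2+\|\Delta e^k\|^2 .
\]
The curvature of the ball enters through
\begin{equation}\label{curv}
q_k=r(\lambda_k+\lambda_{k-1})\big(1-\ip{\omega^k}{\omega^{k-1}}\big)\ge\frac r2(\lambda_k+\lambda_{k-1})\|\Delta\omega^k\|^2 .
\end{equation}
Since $\Delta v^k=(\Delta\lambda_k)\,\omega^k+\lambda_{k-1}\Delta\omega^k$, this implies
\begin{equation}\label{tang}
\|\Delta v^k-(\Delta\lambda_k)\,\omega^k\|^2\le\frac{2\lambda_{k-1}}r\,q_k .
\end{equation}

The first lemma is the known averagedness of the iteration \cite{Condat,Vu}, with all dissipation terms retained.

\begin{lemma}\label{l:diss}
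Let $(\tilde w^k)$ be generated by Algorithm \ref{alg} from another starting point. Then
\begin{equation}\label{two}
(1-\theta)\sum_{k\ge1}\|\Delta w^k-\Delta\tilde w^k\|_M^2\le\|w^0-\tilde w^0\|_M^2 .
\end{equation}
Moreover, $(s_k)$ is non-increasing, and $\sum_{k>i}Q_k\le Cs_i^2$ for all $i\ge1$.
\end{lemma}
\begin{proof}
Let $x^k=w^k-\tilde w^k$, $h^k=G'(u^k)-G'(\tilde u^k)$, $m_k=\ip{h^k}{u^k-\tilde u^k}$ and
\[
P_k=\ip{\xi^k-\tilde\xi^k}{u^k-\tilde u^k}+\ip{z^k-\tilde z^k}{v^k-\tilde v^k}.
\]
Monotonicity of $\partial R$ and $\partial H^*$ gives $P_k\ge m_k$. The Baillon--Haddad theorem \cite[Corollary 18.17]{BC} gives $\|h^k\|^2\le Lm_k$. Subtracting the relations \eqref{opt} for the two sequences and pairing with $x^k$ yields
\[
P_k-m_k=-\ip{\Delta x^k}{x^k}_M-\ip{h^{k-1}}{u^k-\tilde u^k}.
\]
Here $\ip{h^{k-1}}{u^k-\tilde u^k}\ge m_{k-1}-\sqrt{Lm_{k-1}}\,\|\Delta u^k-\Delta\tilde u^k\|\ge\frac12m_{k-1}-\frac\theta2\|\Delta x^k\|_M^2$. Therefore
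\begin{equation}\label{step}
\|x^k\|_M^2+(1-\theta)\|\Delta x^k\|_M^2+2(P_k-m_k)+m_{k-1}\le\|x^{k-1}\|_M^2,
\end{equation}
and \eqref{two} follows by summation.

Now take $\tilde w^k=w^{k-1}$. Then $x^k=\Delta w^k$, $P_k=p_k+q_k$, and \eqref{step} holds for $k\ge2$. Hence $(s_k)$ is non-increasing, and each of the sums $\sum_{k>i}\|\Delta x^k\|_M^2$, $\sum_{k\ge i}m_k$ and $\sum_{k>i}P_k$ is at most $Cs_i^2$. Finally, \eqref{opt} gives $\|\Delta g^k\|^2+\|\Delta e^k\|^2\le C(\|\Delta x^k\|_M^2+m_k+m_{k-1})$.
\end{proof}

Since the iteration may have no fixed point, we compare it with a slowly moving orbit. This device is familiar from the study of infeasible problems; see, e.g., \cite{PR}.

\begin{lemma}\label{l:speed}
One has $s_n\le C(r+\varrho/\sqrt n)$ for all $n\ge1$. Furthermore, there is $\hat v\in Y$ with $\|\hat v\|\le4\varrho$ such that $a_k:=D_B((u\de,\hat v),w^k)^{1/2}$ satisfies
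\begin{equation}\label{slope}
a_k^2\le a_{k-1}^2+4\varrho r\qquad\text{for all }k\ge1.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{coer}, problem \eqref{morozov} with radius $2r$ has a solution $\hat u$, and $\|\hat u-u\de\|\le C$. The point $Ku\de$ is interior to this larger ball. So the subdifferential sum and chain rules give $\hat v$ with $-K^*\hat v\in\partial J(\hat u)$ and $\ip{\hat v}{K\hat u-f^\delta}=2r\|\hat v\|$. By \ref{VS}, $J(\hat u)\ge J(u\de)-4\varrho r$. Hence
\[
J(u)-J(u\de)+\ip{\hat v}{Ku-f^\delta}\ge2r\|\hat v\|-4\varrho r\qquad\text{for all }u\in X.
\]
The choice $u=u\de$ gives $\|\hat v\|\le4\varrho$. The choice $u=u^k$, together with \eqref{ball}, shows that the left-hand side of \eqref{basic} with $v=\hat v$ is at least $J(u^k)-J(u\de)+\ip{\hat v}{Ku^k-z^k}\ge-4\varrho r$. This proves \eqref{slope}.

Start $(\tilde w^k)$ at $(\hat u,\hat v)$, which is a fixed point of the algorithm with radius $2r$. Since
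\[
\prox_{\sigma H^*}(y)=\Big(1-\frac{\sigma r}{\|y-\sigma f^\delta\|}\Big)_+(y-\sigma f^\delta),
\]
one step with radius $r$ gives $\tilde u^1=\hat u$ and $\|\tilde v^1-\hat v\|\le\sigma r$. The step lengths of any orbit are non-increasing, so $\|\Delta\tilde w^k\|_M\le\sqrt\sigma\,r$ for all $k$. As $\|w^0-\tilde w^0\|_M\le C\varrho$, inequality \eqref{two} provides $k\le n$ with $s_k\le\sqrt\sigma\,r+C\varrho/\sqrt n$. It remains to use $s_n\le s_k$.
\end{proof}

The next lemma is the core of the analysis. It rests on three observations. The primal steps are on average no larger than the dual ones. The tangential part of a dual step is damped, by \eqref{tang}. The radial part cannot oscillate quickly when $\lambda_k$ is large, because $\lambda_k$ can then increase only slowly. The first observation is a discrete analogue of the equipartition of energy for wave equations.

\begin{lemma}\label{l:key}
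There are constants $s_*\in(0,1]$ and $\ell_*\ge1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $s_k\le s_*$, then $\|u^k-u\de\|\le C(1+s_k\lambda_k)$.
\item Let $1\le i\le j$, $s_i\le s_*$, $\ell\ge\ell_*\varrho$ and $\Lambda\ge\max\{\varrho,\lambda_i,\dots,\lambda_j\}$. Let $I$ be the set of $k\in\{i+1,\dots,j\}$ with $\min\{\lambda_{k-1},\lambda_k\}<\ell$. Then
\begin{equation}\label{key}
\sum_{k=i}^js_k^2\le C\Big(\frac\Lambda rs_i^2+\Lambda s_i+\varrho r+(j-i)\frac{\varrho^2r^2}{\ell^2}+\sum_{k\in I}(\Delta\lambda_k)^2\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $s_k\le1$, inequalities \eqref{coer} and \eqref{res}--\eqref{low} give
\[
\|u^k-u\de\|\le C\big(1+s_k\lambda_k+s_k\|u^k-u\de\|\big).
\]
This proves (i) for small $s_*$. The constants below do not change if $s_*$ is decreased further, and they do not depend on $\ell_*$. Unmarked sums run over $i<k\le j$, and $\Sigma=\sum s_k^2$.

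\textbf{Step 1:} We bound $\Sigma$ by the radial increments. Consider the Lagrangian along the iteration,
\[
\mathcal L_k=J(u^k)+\ip{v^k}{Ku^k}-H^*(v^k)=J(u^k)+\ip{v^k}{e^k}.
\]
The subgradient inequalities for $\xi^k$ and $z^{k-1}$, relation \eqref{opt} and Young's inequality give
\begin{align*}
\Delta\mathcal L_k&\le\ip{\xi^k+K^*v^{k-1}}{\Delta u^k}+\ip{Ku^k-z^{k-1}}{\Delta v^k}\\
&\le-\big(\tfrac1\tau-L\big)\|\Delta u^k\|^2+\tfrac1\sigma\|\Delta v^k\|^2-\ip{K\Delta u^k}{\Delta v^k}+q_k\\
&\le-\big(\tfrac1\tau-L-\sigma\|K\|^2\big)\|\Delta u^k\|^2+\tfrac5{4\sigma}\|\Delta v^k\|^2+q_k .
\end{align*}
The last bracket is positive by \ref{A3}. By \eqref{up}, \eqref{low} and (i), one has $\mathcal L_i-J(u\de)\le C\Lambda s_i$. By \eqref{res} and \eqref{low}, one has $J(u\de)-\mathcal L_j\le C(\Lambda s_i+\varrho r)$. Summing over $k$ and using \eqref{tang} and Lemma \ref{l:diss}, we find
\begin{equation}\label{S1}
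\Sigma\le C\Big(\sum(\Delta\lambda_k)^2+\frac\Lambda rs_i^2+\Lambda s_i+\varrho r\Big).
\end{equation}

\textbf{Step 2:} We bound $\Delta\lambda_k$ from above when $\lambda_k>\ell$. By \eqref{opt},
\[
\Delta\lambda_k\le\ip{\omega^k}{\Delta v^k}\le\frac\sigma{\lambda_k}\ip{v^k}{e^k}+\sigma\|K\Delta u^k\|.
\]
From \eqref{up}, \eqref{low} and (i) we get $\ip{v^k}{e^k}\le C(s_k^2\lambda_k+\varrho s_k+\varrho r)$. Moreover, $K\Delta u^k=\Delta e^k+r\Delta\omega^k$. Since $r\le1\le\lambda_k$, inequality \eqref{curv} gives $\|K\Delta u^k\|^2\le CQ_k$. Hence
\begin{equation}\label{S2}
\Delta\lambda_k\le C\Big((s_*+\ell_*^{-1})s_k+\frac{\varrho r}\ell+\sqrt{Q_k}\Big)\qquad\text{if }\lambda_k>\ell .
\end{equation}

\textbf{Step 3:} We treat the negative increments. Let $\mu_k=\max\{\lambda_k,\ell\}$. Then $|\Delta\mu_k|\le Cs_k$, and $\Delta\mu_k=\Delta\lambda_k$ for $k\notin I$. If $\Delta\mu_k>0$, then $\lambda_k>\ell$ and $\Delta\mu_k\le\Delta\lambda_k$. Since $(s_k)$ is non-increasing and $|\mu_k-\mu_i|\le\Lambda$, summation by parts gives $|\sum s_k\Delta\mu_k|\le\Lambda s_i$. Using \eqref{S2}, the Cauchy--Schwarz inequality and Lemma \ref{l:diss}, we obtain
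\begin{align*}
\sum_{k\notin I}(\Delta\lambda_k)^2&\le C\sum s_k|\Delta\mu_k|=C\sum s_k\big(2(\Delta\mu_k)_+-\Delta\mu_k\big)\\
&\le C(s_*+\ell_*^{-1})\Sigma+C\sqrt\Sigma\Big(\sqrt{j-i}\,\frac{\varrho r}\ell+s_i\Big)+C\Lambda s_i .
\end{align*}
Insert this in \eqref{S1}. For small $s_*$ and large $\ell_*$, the first term is absorbed by the left-hand side. The second is handled by Young's inequality. Adding $s_i^2\le\Lambda s_i^2/r$ gives \eqref{key}.
\end{proof}

We can now prove the main result. Under \ref{SC} we use the error measure
\[
E_n=D_J^s(u^n,u\de)+\|Ku^n-f\|,\qquad D_J^s(u^n,u\de)=\ip{\xi^n-\xi\de}{u^n-u\de}\ge D_J(u^n,u\de).
\]

\begin{theo}\label{th:last}
Consider the Morozov setting with \ref{A1}--\ref{A3}, \ref{CO} and \ref{VS}. There are constants $C,\varepsilon_0>0$, independent of $n,r,\delta,f^\delta$ and $\varrho$, such that if $\varrho r\le\varepsilon_0$, then for all $n\ge1$,
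\begin{equation}\label{last}
\|Ku^n-f\|\le C\Big(r+\frac\varrho{\sqrt n}\Big),\qquad
|J(u^n)-J(u\de)|+|\ip{\xi^n}{u^n-u\de}|\le C\varrho\Big(r+\frac\varrho{\sqrt n}\Big).
\end{equation}
If \ref{SC} holds and $\varrho=\max\{1,\|v\de\|\}$, then, with constants depending also on $\|v\de\|$,
\begin{equation}\label{lastSC}
E_n\le C\big(r+s_{\lceil n/3\rceil}\big)\le C'\Big(r+\frac1{\sqrt n}\Big)\qquad\text{for all }n\ge1.
\end{equation}
\end{theo}
\begin{proof}
Fix $n$ and put $S=r+s_{\lceil n/3\rceil}$. With $a_k$ from Lemma \ref{l:speed}, inequality \eqref{DB} gives
\begin{equation}\label{equiv}
c\,(\|u^k-u\de\|+\lambda_k)\le a_k+\varrho\le C(\|u^k-u\de\|+\lambda_k+\varrho).
\end{equation}
By \eqref{res}--\eqref{low} and Lemma \ref{l:speed}, all assertions follow from
\begin{equation}\label{goal}
a_ns_n\le C\varrho S .
\end{equation}
Since $a_0\le C\varrho$, we can take a constant $A\ge6$ with $A\varrho\ge2a_0$. It will be enlarged in Step 1. Inequality \eqref{goal} is clear if $a_n\le A\varrho$, so assume $a_n>A\varrho$.

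\textbf{Step 1:} We find a long interval on which $\lambda_k$ is large and varies by a bounded factor. Let $\kappa=4\varrho r$. Choose $m\in\{0,\dots,n\}$ maximizing $a_m^2+\kappa m$, and put $a=a_m$. Maximality and \eqref{slope} give
\[
a_n^2+\kappa(n-m)\le a^2\le a_0^2+\kappa m,\qquad|a_k^2-a^2|\le\kappa(m-k)\quad(0\le k\le m).
\]
Hence $a\ge a_n$, $m\ge n/2$ and $\kappa m\ge\frac34a^2$. Let $N=\lfloor a^2/(8\kappa)\rfloor$. Since $A\ge6$, we have $N\ge1$, and so $N\ge a^2/(64\varrho r)$. Also $m\ge6N$. Every $k$ in $W=\{m-2N,\dots,m\}$ therefore satisfies
\[
k\ge\frac{2m}3\ge\max\Big\{\frac n3,\frac\varrho r\Big\},\qquad\frac34a^2\le a_k^2\le\frac54a^2 .
\]
On $W$ we thus have $s_k\le S$. By Lemma \ref{l:speed}, also $s_k\le C\sqrt{\varrho r}\le s_*$, provided $\varepsilon_0$ is small. Lemma \ref{l:key}(i) and \eqref{equiv} then give $a_k\le C(\lambda_k+\varrho)$ on $W$, with $C$ independent of $A$. For a sufficiently large constant $A$, it follows that
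\[
\ell_*\varrho\le ca\le\lambda_k\le Ca\qquad(k\in W).
\]
Apply \eqref{key} with $\ell=ca$ and $\Lambda=Ca$. The set $I$ is empty, and $2N\varrho^2r^2/\ell^2\le C\varrho r$. We obtain
\begin{equation}\label{win}
\sum_{k=i}^js_k^2\le C\Big(\frac ars_i^2+as_i+\varrho r\Big)\qquad(i,j\in W,\ i\le j).
\end{equation}

\textbf{Step 2:} We use the first half of $W$. Take $i=m-2N$ and $j=m-N$ in \eqref{win}. Since $S\ge r$ and $a\ge\varrho$, this gives $Ns_{m-N}^2\le CaS^2/r$. Hence $s_{m-N}^2\le C\varrho S^2/a$.

\textbf{Step 3:} We use the second half. By Step 2 and \eqref{win},
\[
\sum_{k=i}^ms_k^2\le C\frac{\varrho S^2}r+Cas_i\qquad(m-N<i\le m).
\]
Proposition \ref{p:seq} yields
\[
s_m^2\le C\Big(\frac{\varrho S^2}{rN}+\frac{a^2}{N^2}\Big)\le C\frac{\varrho^2S^2}{a^2}.
\]
Since $a_ns_n\le as_m$, this proves \eqref{goal}.
\end{proof}

\begin{remark}
Let $r=\delta$ be small. Under the variational source condition \eqref{vsc}, take $\varrho=\max\{1,\Phi(\delta)/\delta\}$. Then \eqref{last} gives
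\[
\|Ku^n-f\|\le C\delta,\qquad\mathcal D(u^n)\le C\max\{\delta,\Phi(\delta)\}\qquad\text{for every }n\ge(\varrho/\delta)^2.
\]
This is the rate that \eqref{vsc} gives for the exact solution of \eqref{morozov}, and the iteration does not use $\Phi$. If $u\de$ is merely a $J$-minimizing solution, Remark \ref{r:vsc} shows that $Ku^n\to f$ and $J(u^n)\to J(u\de)$ as $\delta\to0$, uniformly in $n\ge\delta^{-4}$. These iterates are bounded by \eqref{coer}, and their weak cluster points are $J$-minimizing solutions.
\end{remark}

\subsection{Dual growth and regularizers that are smooth along rays}
We remain in the Morozov setting, assume \ref{SC} and \ref{CO}, and fix $\varrho=\max\{1,\|v\de\|\}$. Constants may now depend on $K,R,G,w\de,w^0,\tau,\sigma$, but not on $n,r,\delta,f^\delta$. For $\varrho r\le\varepsilon_0$, Theorem \ref{th:last} and \eqref{coer} show that $\|u^k\|+|J(u^k)|\le C$ for all $k\ge1$.

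\begin{lemma}\label{l:dual}
If $\varrho r\le\varepsilon_0$, then $\lambda_k\le C(1+kr)^{1/3}$ for all $k$. If also $\delta\le\vartheta r$ for a fixed $\vartheta<1$, then $\lambda_k\le C$, where $C$ depends on $\vartheta$.
\end{lemma}
\begin{proof}
Let $b_k=D_B(w\de,w^k)$. Then $\lambda_k\le C(1+b_k^{1/2})$. Since $(u^k)$ is bounded, also $b_k^{1/2}\le C(1+\lambda_k)$. By \eqref{basic} with $v=v\de$ and \eqref{ball},
\[
\Delta b_k\le\|v\de\|\,\|z^k-f\|-\frac{\lambda_k}{2r}\big(\|z^k-f\|^2+r^2-\delta^2\big).
\]
The right-hand side is at most $2r\|v\de\|$, and at most $r\|v\de\|^2/(2\lambda_k)$ if $\lambda_k>0$. Hence $\Delta b_k\le Cr/(1+\lambda_k)$. By convexity, $b_k^{3/2}-b_{k-1}^{3/2}\le\frac32b_k^{1/2}\Delta b_k\le Cr$, which gives the first claim. If $\delta\le\vartheta r$, then $\Delta b_k\le0$ whenever $\lambda_k\ge4\|v\de\|/(1-\vartheta^2)$, and $b_k\le C$ otherwise. So $(b_k)$ is bounded.
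\end{proof}

\begin{remark}\label{r:dual}
Let $r=\delta$. The dual term in \cite[Theorem 3.1]{MBR} satisfies $D_{H^*}(\bar v^n,v\de)\le2\delta\|\bar v^n\|$. By \eqref{ergM} and Lemma \ref{l:dual},
\[
D_J(\bar u^n,u\de)+D_{H^*}(\bar v^n,v\de)\le\frac{b_0}n+C\delta(1+n\delta)^{1/3}.
\]
So the factor $1+n\delta$ in \cite{MBR} is replaced by its cube root. Proposition \ref{p:sharp} shows that the exponent $1/3$ cannot be lowered.
\end{remark}

For a faster rate, we must also damp the radial oscillations of $v^k$ when $\lambda_k$ is of moderate size. The following assumption achieves this.
\begin{enumerate}[label=(A\arabic*),start=7]
\item\label{RS} One has $\ip{v\de}{f}\ne0$, and for every $\beta>0$ there is $\Gamma\ge0$ such that
\[
J((1+t)u)+J((1-t)u)-2J(u)\le\Gamma t^2\quad\text{whenever }|t|\le\tfrac12,\ \|u\|\le\beta,\ J(u)\le\beta .
\]
\end{enumerate}

\begin{remark}
The inequality in \ref{RS} holds for every $G$ as in \ref{A2} if $R$ is a finite sum of non-negative convex functions, each positively homogeneous of some degree $\ge1$. Seminorms, their powers and indicator functions of convex cones are of this kind. If $J$ is positively homogeneous of degree one, then $\ip{v\de}{f}=-J(u\de)$, so \ref{RS} reduces to $J(u\de)\ne0$.
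\end{remark}

\begin{theo}\label{th:fast}
Consider the Morozov setting with \ref{A1}--\ref{CO} and \ref{RS}. There are $C,c,r_0>0$ such that, for $r\le r_0$ and all $n\ge1$,
\begin{equation}\label{fast}
E_n\le C\Big(r+\frac1{\sqrt n}\,e^{-c(nr)^{2/3}}\Big).
\end{equation}
If $\delta\le\vartheta r$ for a fixed $\vartheta<1$, then $(nr)^{2/3}$ can be replaced by $nr$, with constants depending on $\vartheta$.
\end{theo}
\begin{proof}
\textbf{Step 1:} We bound the radial variation of subgradients. Let $u$ be $u\de$ or some $u^k$ with $k\ge1$. Let $\xi\in\partial J(u)$, $\xi'\in\partial J(u')$ and $p=\ip{\xi'-\xi}{u'-u}$. The subgradient inequalities give
\[
J((1+t)u)\ge J(u)-p+t\ip{\xi'}u,\qquad J((1-t)u)\ge J(u)-t\ip\xi u .
\]
By \ref{RS}, $t\ip{\xi'-\xi}u\le p+\Gamma t^2$ for $|t|\le\frac12$. If $p\le C$, take $t=\pm c\sqrt p$, or let $t\to0$ when $p=0$. This gives $|\ip{\xi'-\xi}u|\le C\sqrt p$. Since $E_k\le C$ and $p_k\le Cs_1^2\le C$, we obtain
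\begin{equation}\label{rad}
|\ip{\xi^k-\xi\de}{u\de}|\le C\sqrt{E_k},\qquad|\ip{\Delta\xi^k}{u^k}|\le C\sqrt{p_k}.
\end{equation}

\textbf{Step 2:} We bound $\Delta\lambda_k$ when $\lambda_k$ is moderate. One has the identity
\[
\ip{v^k}{Ku^k}-\ip{v\de}f=\ip{g^k}{u^k}-D_J^s(u^k,u\de)-\ip{\xi^k-\xi\de}{u\de}+\ip{v\de}{Ku^k-f}.
\]
By Lemma \ref{l:speed}, \eqref{lastSC} and \eqref{rad}, its modulus is at most $C(r+k^{-1/2})^{1/2}$. Choose $k_0\ge2$ and $r_0\le\varepsilon_0/\varrho$ so that, for $k\ge k_0$ and $r\le r_0$,
\[
s_k\le s_*,\qquad|\ip{v^k}{Ku^k}|\ge\tfrac12|\ip{v\de}f|.
\]
Put $\ell=\ell_*\varrho$, and let $k\ge k_0$ satisfy $\min\{\lambda_{k-1},\lambda_k\}<\ell$. Then $\lambda_{k-1},\lambda_k\le C$, and so $|\ip{\omega^k}{Ku^k}|\ge c$. By \eqref{rad},
\[
|\ip{\Delta v^k}{Ku^k}|=|\ip{\Delta g^k-\Delta\xi^k}{u^k}|\le C\sqrt{Q_k}.
\]
Together with \eqref{tang} and $\|Ku^k\|\le C$, this gives $(\Delta\lambda_k)^2\le CQ_k/r$.

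\textbf{Step 3:} We derive a contraction. Fix $n\ge2k_0$, and let $\Lambda\ge\varrho$ be the bound for $\lambda_1,\dots,\lambda_n$ from Lemma \ref{l:dual}. For $k_0\le i<j\le n$, Step 2 and Lemma \ref{l:diss} bound the last sum in \eqref{key} by $Cs_i^2/r$. Thus there is a constant $C_1\geq 1$ such that
\[
(j-i)s_j^2\le C_1\Big(\frac\Lambda r(s_i^2+r^2)+(j-i)r^2\Big).
\]
With $N=\lceil2C_1\Lambda/r\rceil$ we get $s_{i+N}^2\le\frac12s_i^2+Cr^2$, as long as $i+N\le n$. Iterate this from $i=\lceil n/2\rceil$ and use Lemma \ref{l:speed} to find
\[
s_n\le C\big(r+n^{-1/2}e^{-cnr/\Lambda}\big).
\]
After enlarging $C$, this also holds for $n<2k_0$. By Lemma \ref{l:dual}, $nr/\Lambda\ge c((nr)^{2/3}-1)$ in general, and $nr/\Lambda\ge cnr$ if $\delta\le\vartheta r$. The first inequality in \eqref{lastSC} completes the proof.
\end{proof}

\begin{remark}\label{r:count}
For $r=\delta$, Theorem \ref{th:fast} gives $E_n=O(\delta)$ uniformly in $n\ge C\delta^{-1}\ln^{3/2}(1/\delta)$. For $r=\delta/\vartheta$ with $0<\vartheta<1$, the same holds for $n\ge C\delta^{-1}\ln(1/\delta)$. Up to the logarithmic factor, this is the number of steps used in \cite{MBR} for the averages.
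\end{remark}

\section{The accelerated PDHG algorithm without early stopping}\label{s:acc}
Let $G=0$, let $R$ be $\gamma$-strongly convex, and let $\tau_0\sigma_0\|K\|^2<1$. The accelerated method of \cite{CP11} starts from $\tilde u^0=u^0$ and computes
\begin{gather*}
v^{k+1}=\prox_{\sigma_kH^*}(v^k+\sigma_kK\tilde u^k),\qquad u^{k+1}=\prox_{\tau_kR}(u^k-\tau_kK^*v^{k+1}),\\
\tau_{k+1}=\frac{\tau_k}{\sqrt{1+2\gamma\tau_k}},\qquad\sigma_{k+1}=\frac{\tau_0\sigma_0}{\tau_{k+1}},\qquad\tilde u^{k+1}=u^{k+1}+\frac{\tau_{k+1}}{\tau_k}(u^{k+1}-u^k).
\end{gather*}
One has $\gamma n\tau_n\to1$ \cite[Section 5]{CP11}. The next result therefore removes the term $\delta^2n^2$ from \cite[Theorem 4.5]{MBR} in the Morozov setting. The energy in its proof is that of \cite{CP11}.

\begin{theo}\label{th:acc}
In the Morozov setting with \ref{A1}, \ref{A2} and \ref{SC}, for all $n\ge1$,
\[
\|u^n-u\de\|^2\le\tau_n^2\Big(\frac{\|u^0-u\de\|^2}{\tau_0^2}+\frac{\|v^0-v\de\|^2}{\tau_0\sigma_0}\Big)+\frac{(r+\delta)\|v\de\|}\gamma .
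\]
\end{theo}
\begin{proof}
Put $x^k=u^k-u\de$, $y^k=v^k-v\de$, $d^0=0$, $d^{k+1}=\Delta u^{k+1}/\tau_k$ and $\varepsilon=(r+\delta)\|v\de\|$. Then $\tilde u^k=u^{k+1}-\tau_k\Delta d^{k+1}$. Strong monotonicity of $\partial R$, and \eqref{ball} applied to $K\tilde u^k-\Delta v^{k+1}/\sigma_k\in\partial H^*(v^{k+1})$, give
\begin{align*}
\gamma\|x^{k+1}\|^2&\le-\ip{d^{k+1}+K^*y^{k+1}}{x^{k+1}},\\
-\varepsilon&\le\ip{Kx^{k+1}-\tau_kK\Delta d^{k+1}-\Delta y^{k+1}/\sigma_k}{y^{k+1}}.
\end{align*}
Add these inequalities and multiply by $2/\tau_k$. Use $\tau_{k+1}^{-2}=\tau_k^{-2}+2\gamma/\tau_k$ and $2\ip{Kd^k}{\Delta y^{k+1}}\le\|d^k\|^2+\|\Delta y^{k+1}\|^2/(\tau_0\sigma_0)$. It follows that
\[
V_k=\frac{\|x^k\|^2}{\tau_k^2}+\frac{\|y^k\|^2}{\tau_0\sigma_0}+\|d^k\|^2+2\ip{Kd^k}{y^k}
\]
satisfies $V_{k+1}-V_k\le2\varepsilon/\tau_k=\frac\varepsilon\gamma(\tau_{k+1}^{-2}-\tau_k^{-2})$. Hence $\|x^n\|^2/\tau_n^2\le V_n\le V_0+\varepsilon/(\gamma\tau_n^2)$.
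\end{proof}

\section{Particular problems in Hilbert spaces: sharpness}\label{s:sharp}
In this section $G=0$ and $\tau=\sigma=1$. The examples are built from slow rotations, as is usual in lower bounds for splitting methods \cite{DY}. For $0<h\le\frac12$ and $x=(y,\zeta)\in\R^2$, let
\[
A_hx=\big(y-h\zeta,\ \zeta+h(y-2h\zeta)\big),\qquad|x|_h^2=y^2+\zeta^2-2hy\zeta .
\]
A direct computation gives
\begin{equation}\label{rot}
|A_hx|_h^2=(1-h^2)|x|_h^2,\qquad\max\{y^2,\zeta^2\}\le\tfrac43|x|_h^2,\qquad\tfrac12|x|^2\le|x|_h^2\le\tfrac32|x|^2 .
\end{equation}
We also use that each row of a square matrix has norm at least its smallest singular value.

\subsection{General convex regularizers}
\begin{prop}
There is $c>0$ such that, for every $n\ge1$ and $r=\delta>0$, some problem satisfying \ref{A1}--\ref{CO}, with $\|K\|\le\frac12$, $U=2$, $\|v\de\|=3$ and $\|w^0-w\de\|=1$, has $\|Ku^n-f\|\ge c/\sqrt n$.
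\end{prop}
\begin{proof}
Let $X=Y=\R$ and $K=h=1/(2\sqrt n)$. Let $R(u)=-3hu$ on $[-2,2]$ and $R=+\infty$ elsewhere. Take $w\de=(0,3)$ and $f^\delta=-\delta$, and let $w^0-w\de$ be $(1,0)$ or $(0,1)$. By \eqref{rot}, the sequence $w\de+A_h^k(w^0-w\de)$ stays in $\{|u|<2,\ v>0\}$. There $\partial R(u)=\{-3h\}$ and $\partial H^*(v)=\{0\}$, so this sequence is the one generated by Algorithm \ref{alg}. Since $(1-h^2)^n\ge\frac34$, the smallest singular value of $A_h^n$ is at least $\frac12$. For one of the two starting points, therefore, $|u^n|\ge\frac13$.
\end{proof}
The constants in Theorem \ref{th:last} are uniform over this family. So the term $n^{-1/2}$ in \eqref{lastSC} cannot be improved in the worst case, whatever the relation between $n$ and $\delta$.

\subsection{A norm as regularizer}
We now fix a single problem. Let $Z$ be the space of square-summable sequences $(y_j)_{j\ge1}$ in $\R^2$. Let $X=\R\times Z$, $Y=\R\times Z\times\R$, and
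\[
K(x,y)=\big(\tfrac x2,(2^{-j}y_j)_j,0\big),\qquad R(x,y)=\max\{|x|,\|y\|\}.
\]
Take $u\de=(1,0)$, $v\de=(-2,0,0)$ and $f^\delta=(\frac12,0,-\delta)$. Then \ref{A1}--\ref{CO} and \ref{RS} hold. Write $u^k=(1+y_0^k,y^k)$ and $v^k=(-2+\zeta_0^k,\zeta^k,t_k)$, with $y^k,\zeta^k\in Z$, and start from
\[
y_0^0=\zeta_0^0=t_0=0,\qquad y_j^0=\frac{(1,0)}{10j},\qquad\zeta_j^0=\frac{(0,1)}{10j}\quad(j\ge1).
\]

\begin{prop}\label{p:sharp}
There are $c,C>0$ such that, for every radius $r\in[0,10^{-2}]$, every $\delta\ge0$ and every $n\ge1$,
\begin{equation}\label{lb1}
\|Ku^n-f\|\ge\frac{c\,e^{-2nr}}{\sqrt n\,\ln(n+1)}.
\end{equation}
If in addition $r=\delta>0$, then
\begin{equation}\label{lb2}
\|Ku^n-f\|\ge\frac{c\,e^{-C(n\delta)^{2/3}}}{\sqrt n\,\ln(n+1)},\qquad D_{H^*}(\bar v^n,v\de)\ge\delta\big(c(n\delta)^{1/3}-6\big).
\end{equation}
\end{prop}
\begin{proof}
\textbf{Step 1:} We identify the iterates. Run the algorithm with $R$ replaced by the linear function $(x,y)\mapsto x$. It suffices to show that the primal iterates stay in the open set $\{x>\|y\|\}$, on which the two functions agree.

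The pair $(y_0^k,\zeta_0^k)$ differs from $A_{1/2}(y_0^{k-1},\zeta_0^{k-1})$ only in its second entry, and by at most $r$. By \eqref{rot}, $|(y_0^k,\zeta_0^k)|_{1/2}\le8r$. Hence $|y_0^k|,|\zeta_0^k|\le0.1$ and $\lambda_k\ge1$.

Put $\alpha_k=r/\lambda_k$. Fix $j\ge1$ and $h=2^{-j}$. Let $x^k\in\R^2$ be formed by the first entries of $y_j^k$ and $\zeta_j^k$, or by their second entries, and let $x_2^k$ be its dual component. Then
\begin{equation}\label{mode}
x^k+(0,\alpha_kx_2^k)=A_hx^{k-1}.
\end{equation}
This gives $\ip{x^{k-1}-x^k}{x^k}_h=\alpha_k(x_2^k)^2\ge0$, so $|x^k|_h\le|x^{k-1}|_h$. Therefore both $\|y^k\|^2$ and $\|\zeta^k\|^2$ are at most $\frac43\sum_j2/(10j)^2<0.05$. In particular $1+y_0^k>\|y^k\|$, as required.

\textbf{Step 2:} We bound the residual from below. By \eqref{mode} and \eqref{rot}, $\sqrt{1-h^2}\,|x^{k-1}|_h\le(1+2\alpha_k)|x^k|_h$. For the given numbers $\alpha_k$, recursion \eqref{mode} defines a matrix $P$ with $x^n=Px^0$. Its smallest singular value is at least $3^{-1/2}(1-h^2)^{n/2}\exp(-2\sum_{k=1}^n\alpha_k)$. By the choice of the starting point, $10j\,y_j^n$ is the first row of $P$. Choose $j$ with $4^{j-1}\le n<4^j$. Then $h\ge1/(2\sqrt n)$ and $(1-h^2)^{n/2}\ge\frac12$, so
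\begin{equation}\label{lb}
\|Ku^n-f\|\ge h|y_j^n|\ge\frac c{\sqrt n\,\ln(n+1)}\exp\Big(-2\sum_{k=1}^n\alpha_k\Big).
\end{equation}
Since $\alpha_k\le r$, this proves \eqref{lb1}.

\textbf{Step 3:} We show that the dual iterates diverge when $r=\delta$. The last component satisfies $\Delta t_k=\delta(1-t_k/\lambda_k)\ge0$. By Step 1, $1\le\lambda_k^2-t_k^2\le5$. Hence
\[
\Delta t_k=\delta\,\frac{\lambda_k^2-t_k^2}{\lambda_k(\lambda_k+t_k)}\ge\frac\delta{2(t_k+3)^2}.
\]
It follows that $(t_k+3)^3-(t_{k-1}+3)^3\ge\delta/2$, and so $t_k+3\ge(k\delta/2)^{1/3}$. As $\lambda_k\ge(t_k+3)/4$, we get $\sum_{k=1}^n\alpha_k\le C(n\delta)^{2/3}$. Thus \eqref{lb} gives the first part of \eqref{lb2}. The second part follows from
\[
D_{H^*}(\bar v^n,v\de)=\delta\big(\|\bar v^n\|-\tfrac12\ip{\bar v^n}{v\de}\big)\ge\delta\Big(\frac1n\sum_{k=1}^nt_k-2.1\Big).\qedhere
\]
\end{proof}

\begin{remark}
Let $r=\delta$ and let $c_1>0$ be small. By \eqref{lb2}, $E_n\ge\delta^{3/4}$ for all $n\le c_1\delta^{-1}\ln^{3/2}(1/\delta)$ once $\delta$ is small. For $r=\delta/\vartheta$, \eqref{lb1} gives the same for $n\le c_1\delta^{-1}\ln(1/\delta)$. Both iteration counts in Remark \ref{r:count} are therefore sharp. These lower bounds come from the residual part of $E_n$. For $r=0$ there is no exponential factor in \eqref{lb1}, so Theorem \ref{th:fast} has no counterpart for the equality constraint.
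\end{remark}

\section{The Condat--V\~u algorithm without early stopping in Banach spaces}\label{s:Banach}
Let $X,Y$ be reflexive Banach spaces, and let $R$ and $G$ be convex with $G$ differentiable. The Bregman version of the algorithm \cite{CP16,MBR} uses convex reference functions $\varphi$ on $X$ and $\psi$ on $Y^*$, and
\[
B(u,v)=\tfrac1\tau\varphi(u)+\tfrac1\sigma\psi(v)-\ip v{Ku}-G(u).
\]
Its iterates satisfy
\begin{equation}\label{incl}
(\xi^k+K^*v^k,\ z^k-Ku^k)=\nabla B(w^{k-1})-\nabla B(w^k),\qquad\xi^k\in\partial J(u^k),\quad z^k\in\partial H^*(v^k).
\end{equation}
Conditions for well-definedness and for convexity of $B$ are given in \cite[Section 6.1]{MBR}. We take these two properties as hypotheses.

\begin{theo}\label{th:Banach}
Consider the Morozov setting with \eqref{model} and $u\de\in\dom J\cap\dom\varphi$. Let $B$ be convex and G\^ateaux differentiable at each $w^k$, and let \eqref{incl} hold. Then, for all $v\in\dom\psi$ and $n\ge1$,
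\[
J(\bar u^n)-J(u\de)+\ip v{K\bar u^n-f}\le\frac1nD_B((u\de,v),w^0)+(r+\delta)\|v\|_{Y^*}.
\]
\end{theo}
\begin{proof}
The three-point identity and $D_B\ge0$ give \eqref{basic} as before. The point $z^k$ maximizes $\ip{v^k}\cdot$ over the constraint ball, which contains $f$. Thus $\ip{v^k-v}{z^k-f}\ge-(r+\delta)\|v\|_{Y^*}$. Sum \eqref{basic} over $k\le n$ and use the convexity of $J$.
\end{proof}

\begin{remark}
If $v$ is a source element, the left-hand side is $D_J(\bar u^n,u\de)$. This removes the term $\delta^pn^{p-1}$ from the primal estimate of \cite[Theorem 6.2]{MBR} in the Morozov setting. For Algorithm \ref{alg} under \eqref{vsc}, the supremum over $\|v\|\le2\varrho$ gives $\mathcal D(\bar u^n)+\varrho\|K\bar u^n-f\|\le C\varrho(r+\varrho/n)$, with $\varrho$ as in Remark \ref{r:vsc}.
\end{remark}

\section*{Conclusions}
When the constraint ball contains the exact data, the primal error of the primal-dual methods studied here admits bounds that do not grow with the number of iterations. For the Condat--V\~u algorithm in Hilbert spaces this holds for the current iterate, even if the dual iterates diverge. For regularizers that are smooth along rays, dispensing with averaging costs only a logarithmic factor in the number of steps, and we have determined its exact power.

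The estimates for the current Condat--V\~u iterate need coercivity, which \cite{MBR} does not assume, and they use the geometry of Hilbert balls. We do not know whether they extend to Bregman geometries. For the equality constraint, Theorem \ref{th:erg} only reproduces the known bound.

\appendix
\section{Appendix}\label{app}
\subsection{Proof of Proposition \ref{p:seq}}
\begin{proof}
Multiply the $i$-th inequality by $i$ and sum over $i$. Since $\sum_{i\le k}i\ge k^2/2$ and $\beta ix_i\le\frac14i^2x_i^2+\beta^2$, we get
\[
\frac12\sum_{k=1}^Nk^2x_k^2\le N^2\alpha+\frac14\sum_{k=1}^Nk^2x_k^2+N\beta^2 .
\]
The claim follows from $\sum_{k=1}^Nk^2x_k^2\ge N^3x_N^2/3$.
\end{proof}

\end{document}
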